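# The Number of Solutions That Survive Perturbation of a Smooth Variational Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly when a compact set of solutions of a smooth variational inequality persists under simultaneous perturbation of the mapping and the constraint set. We also find the least number of solutions of a small regular perturbation. The solution set need not be finite or a manifold. Two classes of perturbations are treated. The first consists of $C^1$-small perturbations in a reflexive Banach space, for a monotone plus compact $C^1$ mapping when the constrained resolvent of the monotone part is $C^1$ near the solutions. The second consists of uniformly small monotone perturbations together with ball perturbations of the set, in $\mathbb R^n$, for a $C^1$ mapping that does not vanish at the solutions and a $C^2$ boundary that is positively curved there. In both cases the answer is a min–max formula. A polynomial example shows that nonzero degree is not necessary for stability.

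## 1. Introduction

Let $X$ be a real reflexive Banach space with dual $X^*$ and closed unit ball $\mathbb B$. Given a nonempty closed convex set $K\subset X$ and a mapping $F:X\to X^*$, the problem $\mathrm{VIP}(F,K)$ asks for $x\in K$ such that
$$\langle F(x),y-x\rangle\ge 0,\qquad \forall y\in K. \tag{1}$$

Many conditions are known to keep (1) solvable when its data change. In finite dimensions the standard one is nonzero topological degree, often verified through coercivity [1–3]. Li and He [4] weakened the coercivity assumption. He [5] and Fan and Zhong [6] treated pseudomonotone mappings in reflexive spaces. Luo [7] considered the simultaneous perturbation $\mathrm{VIP}(F+q,K+\rho\mathbb B)$, with $q$ monotone and uniformly small, again under coercivity. These works raise the converse question of what is actually necessary for stable solvability.

For equations and arbitrary continuous perturbations the answer is classical. By Hopf's theorem, a compact zero set persists exactly when some relatively open and closed part of it has nonzero index; see [8, 9]. The perturbations used there are neither monotone nor small in $C^1$. Removal by $C^1$-small perturbations was studied for an isolated zero by Simon and Titus [10]; see also [11, 12]. For general solution sets we know of no necessary and sufficient condition in either the $C^1$ class or the monotone class.

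This paper gives such conditions for smooth problems. We allow the boundary of a region $\Omega$ to pass through a finite number $b(\Omega)$ of solutions of corank one. We let $d(\Omega)$ be the sum of the degrees on $\Omega$ of two opposite small perturbations. Under the hypotheses of Section 3, solvability is stable if and only if
$$|d(\Omega)|>b(\Omega)\quad\text{for some }\Omega. \tag{2}$$
Moreover, the least number of solutions of a small regular perturbation is
$$\sup_\Omega\frac{d(\Omega)-b(\Omega)}2+\sup_\Omega\frac{-d(\Omega)-b(\Omega)}2. \tag{3}$$
The usual degree test is the case $b(\Omega)=0$ of (2). For $C^1$-small perturbations, every solution of corank one may lie on $\partial\Omega$. For the perturbations of [7], only those at which the reduced Jacobian is positive definite on a hyperplane may do so.

Section 2 defines $d(\Omega)$ and proves a removal result for zeros of $C^1$ fields. Section 3 treats the two classes of perturbations and gives an example. Section 4 lists what remains open.

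## 2. Notations and Preliminaries

By a *field* we mean one of the following.

- (a) A $C^1$ mapping $f=I-(\text{compact mapping})$ on the closure of a bounded open set $O\subset X$, without zeros on $\partial O$. We use the Leray–Schauder degree. A *region* is an open set with closure in $O$.
- (b) A $C^1$ section $f$, with compact zero set, of a Euclidean vector bundle $E$ of rank $m$ over an $m$-dimensional Riemannian manifold $M$, where $TM\oplus E$ is oriented. We use the Brouwer degree and differentiate with a fixed connection. A *region* is a relatively compact open set.

The zero set $Z$ is compact in both cases. The *corank* of $z\in Z$ is $\dim\ker Df(z)$. A zero of corank $0$ is *regular* and has index $\pm1$. In case (b), $\sigma_1\le\dots\le\sigma_m$ denote singular values, and $\sigma_{m+1}=\infty$. A reflexive space has an equivalent Fréchet differentiable norm [13], so Lipschitz $C^1$ cutoff functions exist around its compact subsets.

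**Definition 1.** A region $\Omega$ is *admissible* if $Z\cap\partial\Omega$ is finite and each $z\in Z\cap\partial\Omega$ has the following properties:

- (i) $z$ has corank one;
- (ii) $\Omega=\{\xi_z<0\}$ near $z$, where $\xi_z$ is a $C^1$ function (affine in case (a)) with $\xi_z(z)=0$ and $d\xi_z(z)\neq0$ on $\ker Df(z)$.

Let $b(\Omega)$ be the number of these boundary zeros. Choose a $C^1$ section $h$ (a constant vector in case (a)) with $h(z)\notin\operatorname{ran}Df(z)$ at each of them. For small $t>0$ put
$$d(\Omega)=\deg(f+th,\Omega)+\deg(f-th,\Omega). \tag{4}$$

Admissible regions can be built from pieces of $Z$. Let $P\subset Z$ be compact, and let $P_0\subset P$ be a finite set of zeros of corank one. Suppose that $P\setminus P_0$ is open in $Z$ and that $P=Z\cap\{\xi_z\le0\}$ near each $z\in P_0$, with $\xi_z$ as above. Take the union of small half-balls $B(z,r)\cap\{\xi_z<0\}$, $z\in P_0$, with a thin neighborhood of $P\setminus\bigcup_z B(z,r/2)$. This is an admissible region, which we call a *region around $P$*. By excision, $d$ depends only on $P$, $P_0$ and the $\xi_z$.

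At each boundary zero choose $e_z\notin\operatorname{ran}Df(z)$ so that the invertible operator $Df(z)+e_z\otimes d\xi_z(z)$ has index $+1$. This is possible because replacing $e_z$ by $-e_z$ composes the operator with a reflection. Replacing $\xi_z$ by $-\xi_z$ replaces $e_z$ by $-e_z$. Near $z$ we use a trivialization and a chart in which $\xi_z$ is affine.

**Lemma 2.** *Let $\Omega$ be admissible. There is $\eta>0$ such that the following holds for all small $r>0$. Let $g$ be a field sufficiently close to $f$ in the uniform norm, with $\|Dg-Df(z)\|\le\eta$ on $B(z,r)$ for every boundary zero $z$. Then the system*
$$g(x)=s\,e_z,\qquad \xi_z(x)=0,\qquad x\in B(z,r)$$
*has exactly one solution $(x,s)$. Write $s=s_z(g)$. If all $s_z(g)\ne0$, then $g$ has no zero on $\partial\Omega$ and*
$$\deg(g,\Omega)=\tfrac12\Big(d(\Omega)+\sum_z\operatorname{sign}s_z(g)\Big). \tag{5}$$
*In particular, $d(\Omega)$ does not depend on $h$ or $t$.*

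*Proof.* On $(B(z,r)\cap\{\xi_z=0\})\times\mathbb R$, the map $(x,s)\mapsto g(x)-se_z$ is a small Lipschitz perturbation of an affine isomorphism. This gives the first assertion.

Take cutoffs $\varphi_z$ supported in $B(z,r)$ and equal to $1$ on $B(z,r/2)$. For signs $\kappa=(\kappa_z)$ put
$$f_\kappa=f+t\sum_z\kappa_z\varphi_ze_z .$$
Here $t>0$ is fixed and small compared with the infimum of $\|f\|$ on $\partial\Omega\setminus\bigcup B(z,r/2)$. Then $f_\kappa$ has no zero on $\partial\Omega$.

Let $\kappa_z=\operatorname{sign}s_z(g)$. By uniqueness, $g+\tau\sum\kappa_z\varphi_ze_z$ has no zero on $\partial\Omega$ for $0\le\tau\le t$. At $\tau=t$ it is uniformly close to $f_\kappa$. Hence $\deg(g,\Omega)=\deg(f_\kappa,\Omega)$.

Now let the coefficient $\tau$ of a single $\varphi_ze_z$ run from $-t$ to $t$, keeping the others fixed. The degree can change only at $\tau=0$. Add $\varphi_z\xi_ze_z$, which vanishes on $\partial\Omega$. At $\tau=0$ the point $z$ is then a regular zero of index $+1$. For small $\tau$ this zero moves to a point where $\xi_z=-\tau+o(\tau)$, so it enters $\Omega$ when $\tau$ becomes positive. Thus
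$$\deg(f_\kappa,\Omega)=c+\tfrac12\sum_z\kappa_z$$
for a constant $c$. Finally, $s_z(f+\tau h)$ and $s_z(f-\tau h)$ have opposite signs for small $\tau>0$. Therefore $d(\Omega)=2c$. $\square$

Two consequences hold for $g$ as in Lemma 2.

- If $|d(\Omega)|>b(\Omega)$, then $g$ has a zero in $\overline\Omega$.
- If all zeros of $g$ are regular, at least $(\pm d(\Omega)-b(\Omega))/2$ of them have index $\pm1$.

For the second, add a tiny multiple of $\sum\varphi_ze_z$ to make all $s_z(g)$ nonzero, and apply (5).

The next lemma suppresses, at small cost in $C^1$, the directions that $Df$ nearly misses.

**Lemma 3.** *In case (b), let $\varepsilon,\delta>0$ and let $M_0$ be a neighborhood of $Z$. There exist open sets $O_0,\dots,O_m\subset M_0$ covering $Z$, $C^1$ subbundles $V_k\subset E|_{O_k}$ of rank $k$, and a $C^1$ field of symmetric endomorphisms $0\le A\le I$, equal to $I$ outside a compact subset of $M_0$, such that*

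- *(i) $AV_k=0$, and $V_j\subset V_k$ on $O_j\cap O_k$ for $j\le k$;*
- *(ii) on $O_k$, the section $f \bmod V_k$ is transverse to zero and $\sigma_{k+1}(Df)>\varepsilon$;*
- *(iii) $|Af-f|\le\delta$ and $\|D(Af-f)\|\le5\varepsilon/2$.*

*Proof.* We may assume that $M_0$ is open and relatively compact. Choose a $C^1$ symmetric field $B$ with $\|B-Df\,Df^*\|<\varepsilon^2$ on $\overline{M_0}$. Let $\mu_1\le\dots\le\mu_m$ be its eigenvalues, with $\mu_0=-\infty$ and $\mu_{m+1}=\infty$.

Take a smooth $a:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,3\varepsilon^2]$ and to $0$ on $[4\varepsilon^2,\infty)$. Then $\|a(B)Df\|\le\sqrt5\,\varepsilon$. Put
$$A=I-\chi(|f|)\,a(B)\quad\text{on }M_0,$$
where $0\le\chi\le1$, $\chi=1$ on $[0,s_0]$ and $\chi=0$ on $[s_1,\infty)$. A logarithmic cutoff makes both $s_1$ and $\sup|s\chi'(s)|$ as small as we wish. This gives (iii) and the support condition.

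Let $O_k$ be the set of points of $M_0$ where
$$|f|<s_0,\qquad \mu_k<3\varepsilon^2,\qquad \mu_{k+1}>\max\{\mu_k,2\varepsilon^2\}.$$
Let $V_k$ be the spectral subspace of the first $k$ eigenvalues. A zero at which exactly $k$ eigenvalues lie below $3\varepsilon^2$ belongs to $O_k$, so these sets cover $Z$. Property (i) is clear.

For a unit vector $v\perp V_k$ we have $|Df^*v|>\varepsilon$. This gives the singular value bound. It also gives transversality at the points of $Z\cap O_k$, and hence near them. Shrink $O_k$ to such a neighborhood of $Z\cap O_k$. $\square$

**Proposition 4.** *In case (b), let $\varepsilon,\delta>0$ and let $M_0$ be a neighborhood of $Z$. At each zero $z$ of corank one with $\sigma_2(Df(z))>\varepsilon$, prescribe a function $\xi_z$ as in Definition 1. Put*
$$a_\pm=\sup_\Omega\tfrac12\big(\pm d(\Omega)-b(\Omega)\big),$$
*where $\Omega$ runs over the admissible regions whose boundary zeros are of this kind and have defining functions $\xi_z$ or $-\xi_z$.*

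*Then there is a field $g$, equal to $f$ outside a compact subset of $M_0$, with $|g-f|\le2\delta$ and $\|D(g-f)\|\le3\varepsilon$. All its zeros are regular, and at most $a_\pm$ of them have index $\pm1$.*

*Proof.* Apply Lemma 3 and put
$$O^k=O_k\cup\dots\cup O_m,\qquad \Sigma_k=\{x\in O_k: f(x)\in V_k\},$$
with $O^{m+1}=\emptyset$. Each $\Sigma_k$ is a $k$-dimensional $C^1$ manifold, closed in $O_k$. The isomorphism $TM/T\Sigma_k\to E/V_k$ given by transversality orients $T\Sigma_k\oplus V_k$.

We construct $f_k=f+h_1+\dots+h_k$, where $h_k$ is a compactly supported $C^1$ section of $V_k$. No smallness is required of the $h_k$.

For $l\ge k$ we have $f_k=f \bmod V_l$ on $O_l$. Hence the zeros of $f_k$ in $O_l$ lie on $\Sigma_l$, and their regularity and index can be read from the section $f_k|_{\Sigma_l}$ of $V_l$. Every compactly supported change of the section on $\Sigma_k$ is realized by some $h_k$.

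For $k\ge2$, join two components of the manifolds $\Sigma_k,\dots,\Sigma_m$ whenever they meet. A *$k$-cluster* is the union of a connected class of components. Each point of a $k$-cluster has a neighborhood, independent of the $h_j$, in which every zero of $f_j$ with $j\le k$ belongs to that cluster.

We prove the following statement for $k=1,\dots,m$.

> $(C_k)$ The zeros of $f_k$ outside $O^{k+1}$ are regular and finite in number. List their indices, together with the total index of $f_k$ in each $(k+1)$-cluster. The positive entries sum to at most $a_+$, and the negative entries to at least $-a_-$.

The first sentence makes the list meaningful. The remaining zeros form a compact set, which the clusters divide into finitely many open and closed parts.

*Step 1: a finite graph.* The compact set $Z\setminus O^2$ consists of finitely many regular zeros outside $O_1$ and a compact subset of $\Sigma_1$. Cover the latter by the interiors of finitely many disjoint compact arcs and circles $I_j\subset\Sigma_1$.

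After lengthening arcs slightly, we may assume that no endpoint is a regular zero. Let $\mathcal E$ be the set of endpoints that are zeros. Each $z\in\mathcal E$ lies in $O_1\cap O^2$, has corank one, and satisfies $\sigma_2(Df(z))>\varepsilon$ and $T_z\Sigma_1=\ker Df(z)$.

Divide $Z$ into finitely many compact pieces:

- the regular zeros outside $O^1$, taken one at a time;
- the sets $Z\cap I_j$;
- for each $2$-cluster, its zeros outside the interiors of the $I_j$.

Distinct pieces meet only in $\mathcal E$. Each $z\in\mathcal E$ belongs to exactly two pieces, which near $z$ lie on opposite sides of $\{\xi_z=0\}$. Choose disjoint regions $\Omega_P$ around the pieces $P$, with $P_0=P\cap\mathcal E$. Regard the pieces as vertices and the points of $\mathcal E$ as edges of a graph.

*Step 2: proof of $(C_1)$.* Near each $z\in\mathcal E$, add to $f$ a tiny section of $V_1$ that is nonzero at $z$. There are two choices of sign. Let $\iota(P)$ be the degree of the resulting field on $\Omega_P$.

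By (5), each edge contributes $+\frac12$ to one of its ends and $-\frac12$ to the other, and the sign decides which. Direct the edge from the first end to the second. Reversing a directed path lowers $\iota$ by one at its start, raises it by one at its end, and changes nothing else. This is the path-reversal argument for graph orientations; compare [14].

Choose the signs to minimize $\sum_P|\iota(P)|$. Then no directed path leads from a vertex with $\iota>0$ to one with $\iota<0$. Let $\mathcal R$ consist of the vertices with $\iota>0$ and all vertices reachable from them. Let $\Omega$ be the union of the $\Omega_P$, $P\in\mathcal R$, and of small balls around the edges within $\mathcal R$.

Every edge with just one end in $\mathcal R$ points into $\mathcal R$. Thus (5) gives
$$\sum_P\max\{\iota(P),0\}=\sum_{P\in\mathcal R}\iota(P)=\tfrac12\big(d(\Omega)-b(\Omega)\big)\le a_+ .$$
The symmetric argument bounds the negative part by $a_-$.

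On each arc $I_j$ the field is now a section of a line bundle, nonzero at the endpoints. Change it in the interior so that it has at most one zero, a regular one. On a circle $I_j$, the bundle $V_1$ is trivial because $T\Sigma_1\oplus V_1$ is oriented, so all zeros can be removed.

These changes preserve the total index on each $I_j$. A remaining zero on an arc may lie in a $2$-cluster, but merging entries of the list cannot increase its positive or negative part. This proves $(C_1)$.

*Step 3: $(C_{k-1})$ implies $(C_k)$ for $k\ge2$.* Fix a $k$-cluster $Q$ containing zeros of $f_{k-1}$. By homotopy invariance, no choice of $h_k$ changes its total index.

By compactness, the zeros in $Q$ are covered by finitely many $(k+1)$-clusters and finitely many relatively compact open subsets of $\Sigma_k$. Enlarge this family within $Q$ so that two conditions hold:

- its subsets of $\Sigma_k$ are connected, relatively compact open sets $G_i$ lying in distinct components;
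- the intersection graph of the family is connected.

A small perturbation on $\Sigma_k$ makes the zeros in each $\overline{G_i}$ regular and keeps all zeros in $Q$ covered by the family.

Inside $G_i$ we can move a zero, create a pair of zeros of opposite indices, or cancel such a pair. Indeed, since $k\ge2$, any two points lie in an embedded ball avoiding the other zeros. Hopf's theorem [15, Chapter 5] then replaces the section in that ball by one with any prescribed regular zeros of the same total index.

If the family contains no $(k+1)$-cluster, it is a single set $G_i$. Cancel pairs until all remaining zeros have the same index.

Otherwise, move every zero in each $G_i$ into a $(k+1)$-cluster of the family. By creating a pair in $G_i$ and separating it, we can transfer one unit of index between two such clusters that meet $G_i$. The intersection graph is connected, so finitely many transfers leave the whole index of $Q$ in one $(k+1)$-cluster and index zero in the others. Doing this for every $Q$ proves $(C_k)$.

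*Step 4: making the perturbation small.* By $(C_m)$, the field $f_m$ has the required zeros. For $0<t<1$ put
$$g=\big(A+t(I-A)\big)f_m .$$
The first factor is positive definite, so $g$ has the same regular zeros and indices as $f_m$. Since $Ah_k=0$,
$$g=Af+t\Big((I-A)f+\sum_kh_k\Big).$$
For small $t$, Lemma 3(iii) gives the estimates. $\square$

## 3. Solvability of Perturbed Variational Inequalities

We consider two classes of perturbations:

- (i) the mapping and the set are both perturbed smoothly;
- (ii) the mapping is perturbed by a uniformly small monotone mapping, and the set by a ball.

### 3.1. Smoothly Perturbed Mapping and Smoothly Perturbed Set

Let $F=L+C$, where $L$ is monotone and $C$ is compact and $C^1$. Write $N_K$ for the normal cone mapping and $R_K=(L+N_K)^{-1}$. Let $Z$ be a compact, relatively open part of the solution set of (1). We assume:

**(H1)** $R_K$ is single-valued and $C^1$ on an open set $U\supset -C(Z)$.

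For $X=\mathbb R^n$ and any $C^1$ mapping $F$, one can take $L=I$. Then $R_K$ is the projector onto $K$, and (H1) holds for $K=\mathbb R^n$. It also holds for $C^2$ constraints under linear independence and strict complementarity. For $L=0$, which covers strongly continuous $C^1$ mappings, (H1) holds when the support function of $K$ is $C^2$ near $-F(Z)$.

Fix a small bounded open neighborhood $O$ of $Z$ such that $\overline O$ contains no other solution and the closure of $-C(O)$ lies in $U$. Then
$$f(x)=x-R_K(-C(x)) \tag{6}$$
is a field of type (a) with zero set $Z$. Define
$$\alpha_\pm=\sup\big\{\tfrac12(\pm d(\Omega)-b(\Omega)):\Omega\text{ admissible}\big\}\in\{0,1,\dots,\infty\}.$$
The empty region is allowed, and integrality follows from (5).

An *$\varepsilon$-perturbation* is a problem $\mathrm{VIP}(F+q,K')$ in which $q$ is compact and $C^1$, $K'$ is closed and convex, $R_{K'}$ is single-valued and $C^1$ on $U$, and
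$$\|q\|_{C^1(O)}+\|R_{K'}-R_K\|_{C^1(U)}\le\varepsilon .$$
Regularity and indices of its solutions refer to the corresponding field (6). In $\mathbb R^n$, with $L=I$ and $U$ small, this class includes small translations of $K$. It includes $K+\rho\mathbb B$ for small $\rho$ when $F\ne0$ on $Z$.

**Theorem 5.** *Assume (H1).*

- *(i) Let $0\le k_\pm\le\alpha_\pm$ be integers, not both zero. There is $\varepsilon>0$ such that every $\varepsilon$-perturbation has a solution in $O$. If its solutions in $O$ are all regular, at least $k_\pm$ of them have index $\pm1$.*
- *(ii) For every $\varepsilon>0$ there is an $\varepsilon$-perturbation, with $K'=K$ and $q$ supported in $O$, whose solutions in $O$ are all regular. At most $\alpha_\pm$ of them have index $\pm1$.*

*In particular, all sufficiently small perturbations are solvable in $O$ if and only if some admissible region satisfies $|d(\Omega)|>b(\Omega)$.*

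*Proof.* (i) Choose admissible regions $\Omega_\pm$ with $\pm d(\Omega_\pm)-b(\Omega_\pm)\ge2k_\pm$. As $\varepsilon\to0$, the perturbed fields tend uniformly to $f$. Their derivatives at $x$ tend to $Df(z)$ as $\varepsilon\to0$ and $x\to z\in Z$. Apply the two consequences of Lemma 2.

(ii) By compactness there is a finite-dimensional subspace $E\subset X$ with $\operatorname{ran}Df+E=X$ near $Z$. Near $Z$, the set $M=f^{-1}(E)$ is a $C^1$ manifold of dimension $\dim E$. The restriction $f:M\to E$ has the same zeros and kernels as $f$.

We use the reduction property of the degree [16]. It gives an orientation of $M$ for which the degree of an $E$-valued perturbation of $f$ equals the Brouwer degree of its restriction to $M$.

At each zero of corank one, prescribe $\xi_z$ to be the restriction of an affine function on $X$. Let $\Omega\subset M$ be a region allowed in Proposition 4. A region in $X$ around $Z\cap\overline\Omega$, with the same boundary zeros, has the same $b$ and $d$. Hence $a_\pm\le\alpha_\pm$. Proposition 4 thus gives arbitrarily $C^1$-small perturbations $r:M\to E$, supported in a fixed small compact neighborhood of $Z$, such that $f+r$ has the required zeros.

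Extend $r$ to a mapping $X\to E$ by finitely many local $C^1$ retractions onto $M$ and cutoff functions. This extension is bounded in the $C^1$ norm and is supported near $Z$. All zeros of $f+r$ lie on $M$, so their number, regularity and indices are unchanged.

For small $r$, the map $I+r$ is a diffeomorphism of $X$. Put
$$q=C\circ(I+r)^{-1}-C .$$
This mapping is compact and supported in $O$. Since $DC$ is continuous and $Z$ is compact, $\|q\|_{C^1}\le\varepsilon$ if the support is first chosen close enough to $Z$ and $r$ is then chosen small enough. The field of $\mathrm{VIP}(F+q,K)$ is $(f+r)\circ(I+r)^{-1}$, which proves (ii). $\square$

**Remark 6.** If $Z$ is the whole solution set and $\alpha_+=\alpha_-=0$, the problem in (ii) has no solution anywhere. For $K=X=\mathbb R^n$, Theorem 5 decides whether an arbitrary compact zero set of a $C^1$ map can be removed by $C^1$-small perturbations; the case of a single zero is that of [10]. If no solution has corank one, condition (2) reduces to the classical index condition.

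### 3.2. Monotone Perturbed Mapping and Ball Perturbed Set

Let $X=\mathbb R^n$ with $n\ge2$, and let $F$ be $C^1$. Let $K=\{\gamma\le0\}$, where $\gamma$ is convex, $C^2$ and somewhere negative. Let $O$ be a bounded open set with no solution of (1) on $\partial O$, and let $Z$ be the set of solutions in $O$. We assume:

**(H2)** At every $z\in Z$, $F(z)\neq0$ and $D^2\gamma(z)$ is positive definite.

Positive curvature of $\partial K$ along $Z$ gives the second condition after $\gamma$ is replaced by $e^{c\gamma}-1$ with $c$ large.

Write $\nu(x)$ for the outer unit normal of $\partial K$, and $\Pi_x$ for the projection onto the tangent space $T_x$. Choose a neighborhood $M\subset O\cap\partial K$ of $Z$ on which $\langle F,\nu\rangle<0$. The tangent field $f(x)=\Pi_xF(x)$ on $M$ is of type (b) and has zero set $Z$. At $z\in Z$ its derivative is the *reduced Jacobian*
$$J_z=\Pi_z\big(DF(z)+\lambda_zD^2\gamma(z)\big)\big|_{T_z},\qquad\text{where } F(z)+\lambda_z\nabla\gamma(z)=0 .$$

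Call an admissible region *positive* if, at each boundary zero, $\xi_z(x)=\langle v_z,x-z\rangle$ for a unit vector $v_z\in T_z$ such that
$$\langle J_zu,u\rangle>0\qquad\text{for all }u\in T_z\cap v_z^\perp,\ u\ne0. \tag{7}$$
Put
$$\beta_\pm=\sup\big\{\tfrac12(\pm d(\Omega)-b(\Omega)):\Omega\text{ positive}\big\}.$$

For small $q$ and $\rho$, the solutions of $\mathrm{VIP}(F+q,K+\rho\mathbb B)$ in $O$ lie near $Z$. They are the points $x+\rho\nu(x)$, where $x$ is a zero of
$$f_{q,\rho}(x)=\Pi_x(F+q)\big(x+\rho\nu(x)\big).$$
When $q$ is $C^1$, regularity and indices refer to this field.

A uniformly small monotone perturbation may have a large derivative. The next lemma exploits this. Its matrix flow is a continuous version of Newton's iteration for the matrix sign function [17].

**Lemma 7.** *For every $\varepsilon>0$ there is $\Lambda$ with the following property. For every $\delta>0$ there is a $C^1$ field $A$ of automorphisms of $TM$, homotopic to $I$ and equal to $I$ outside an arbitrarily small neighborhood of $Z$, such that*
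$$|Af-f|\le\delta,\qquad\|D(Af-f)\|\le\Lambda,\qquad\langle D(Af-f)u,u\rangle\ge-2\varepsilon|u|^2 .$$
*Moreover, $\sigma_2(D(Af)(z))<\varepsilon$ at every $z\in Z$ where $J_z$ is positive definite on no hyperplane of $T_z$.*

*Proof.* For a square matrix $J$ put $S=\frac12(J+J^*)-\varepsilon I$, and solve
$$\dot G=SG^{-1}S-G,\qquad G(0)=J-S. \tag{8}$$
While $G$ has positive definite symmetric part, $SG^{-1}S$ is monotone. Therefore
$$\langle G(\tau)u,u\rangle\ge\varepsilon e^{-\tau}|u|^2 .$$
This bounds $G^{-1}$, so the solution exists for all $\tau\ge0$.

Let $\dot W=(SG^{-1}-I)W$ with $W(0)=I$. Then $W(\tau)$ is invertible. The matrix $S+G$ solves the same linear equation, so
$$W(\tau)J=S+G(\tau),\qquad\langle(W(\tau)J-J)u,u\rangle\ge-\varepsilon|u|^2. \tag{9}$$

Suppose that $S$ has at least two negative eigenvalues. We claim that $\sigma_2(W(\tau)J)\to0$, locally uniformly in $J$.

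Put $Y=G^{-1}S$. By (8), $\dot Y=Y-Y^3$. We count eigenvalues by the inertia argument of [18].

- If $Su=\lambda Gu$ with $u\ne0$ and $\lambda$ imaginary, taking the Hermitian product with $u$ gives $\lambda=0$.
- The eigenvalue $0$ is semisimple, since $Gv=Su$ and $Sv=0$ imply $\langle Gv,v\rangle=0$.

Both facts persist when $G(0)$ is deformed linearly to $I$. Hence $Y(0)$ has as many eigenvalues in the open left half-plane as $S$ has negative eigenvalues.

The corresponding invariant subspace has dimension at least two and is preserved by $Y(\tau)$. On it,
$$Y(\tau)^{-1}=-\Big(I+e^{-2\tau}\big(Y(0)^{-2}-I\big)\Big)^{1/2}\longrightarrow-I .$$
The principal square root is defined because $Y(0)^{-2}$ has no eigenvalue in $(-\infty,0]$, and differentiation verifies the formula. On the same subspace, $S+G=S(I+Y^{-1})\to0$. These eigenvalues and their invariant subspace persist for nearby $J$, which proves the claim.

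Apply this with $J=Df(x)$. The zeros named in the last assertion of the lemma form a compact set, on which $S$ has at least two negative eigenvalues. Choose $\tau_0$ so that $\sigma_2(W(z,\tau_0)J_z)<\varepsilon/2$ on this set.

Approximate $W(x,\tau)$, for $x$ near $Z$ and $0\le\tau\le\tau_0$, by a $C^1$ family $\widetilde W$ with $\widetilde W(x,0)=I$. Put
$$A(x)=\widetilde W\big(x,\tau_0\chi(|f(x)|)\big),$$
with a logarithmic cutoff $\chi$ as in Lemma 3. Both $Af-f$ and $D(Af)-A\,Df$ can be made arbitrarily small. The assertions follow from (9) and the choice of $\tau_0$. $\square$

**Theorem 8.** *Assume (H2).*

- *(i) Let $0\le k_\pm\le\beta_\pm$ be integers, not both zero. There is $\varepsilon>0$ such that $\mathrm{VIP}(F+q,K+\rho\mathbb B)$ has a solution in $O$ whenever $0\le\rho\le\varepsilon$ and $q$ is continuous and monotone with $\sup_O|q|\le\varepsilon$. If $q$ is $C^1$ and all solutions in $O$ are regular, at least $k_\pm$ of them have index $\pm1$.*
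- *(ii) There are monotone $C^1$ mappings $q:\mathbb R^n\to\mathbb R^n$, with $\sup_O|q|$ arbitrarily small, such that for all sufficiently small $\rho\ge0$ the solutions of $\mathrm{VIP}(F+q,K+\rho\mathbb B)$ in $O$ are regular. At most $\beta_\pm$ of them have index $\pm1$.*

*In particular, all sufficiently small monotone and ball perturbations are solvable in $O$ if and only if some positive region satisfies $|d(\Omega)|>b(\Omega)$.*

*Proof.* (i) Let $\Omega$ be positive. By the half-ball construction we may assume that $\Omega=M\cap\Omega'$, where $\Omega'\subset\mathbb R^n$ is open, $\partial\Omega'$ meets $Z$ only at the boundary zeros, and $\Omega'=\{\xi_z<0\}$ near each of them. Put
$$\Omega_\rho=\{x\in M:x+\rho\nu(x)\in\Omega'\}.$$

Fix a boundary zero $z$. We claim that, in a fixed small neighborhood of $z$ and for small $\varepsilon$, there is at most one pair $(x,s)$ with
$$f_{q,\rho}(x)=s\,\Pi_xv_z,\qquad \xi_z(y)=0,\qquad\text{where }y=x+\rho\nu(x). \tag{10}$$
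Below, $o(1)$ refers to shrinking the neighborhood and $\varepsilon$. Condition (10) gives
$$(F+q)(y)=sv_z-\mu\,\nu(x),\qquad \mu=|F(z)|+o(1).$$

Take a second pair $(x',s')$ and put $u=y-y'$, so that $u\perp v_z$. By Taylor's formula for $\gamma$, both $\langle\nu(x),u\rangle$ and $-\langle\nu(x'),u\rangle$ equal
$$\frac{\langle D^2\gamma(z)u,u\rangle}{2|\nabla\gamma(z)|}+o(1)|u|^2 .$$
Monotonicity of $q$ now yields
$$0\le\langle q(y)-q(y'),u\rangle=-\big\langle(DF(z)+\lambda_zD^2\gamma(z))u,u\big\rangle+o(1)|u|^2 .$$
If $u\ne0$, then $u/|u|$ is close to $T_z\cap v_z^\perp$, contradicting (7). Thus $y=y'$, and so $x=x'$ and $s=s'$.

Let $\kappa_z$ be the sign of $s$ in (10). Take $\kappa_z=1$ if $s=0$ or if (10) has no solution. With cutoffs $\varphi_z$ as in Lemma 2, put
$$h(x)=\sum_z\kappa_z\varphi_z(x)\Pi_xv_z .$$
Fix a small $t>0$. By the claim, $f_{q,\rho}+\tau h$ has no zero on $\partial\Omega_\rho$ for $0<\tau\le t$.

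Condition (7) also gives $v_z\notin\operatorname{ran}J_z$. Otherwise, after subtracting a kernel vector, we would have $J_zu=v_z$ with $u\perp v_z$, and hence $\langle J_zu,u\rangle=0$. Therefore $f+th$ has no zero on $\partial\Omega$. If $\varepsilon$ is small compared with $t$, deforming $(q,\rho)$ to $(0,0)$ gives
$$\deg(f_{q,\rho}+\tau h,\Omega_\rho)=\deg(f+th,\Omega),\qquad 0<\tau\le t.$$
By (5), this number lies between $(d(\Omega)-b(\Omega))/2$ and $(d(\Omega)+b(\Omega))/2$. Letting $\tau\to0$, for suitable regions $\Omega_\pm$, proves (i).

(ii) Fix $\varepsilon>0$ and take $A$ from Lemma 7. The fields $f$ and $Af$ have the same zeros, kernels and admissible regions. They have the same values of $d$, by (4) with $Ah$ in place of $h$.

If $z$ has corank one and $\sigma_2(D(Af)(z))>\varepsilon$, then $J_z$ is positive definite on a hyperplane of $T_z$. This hyperplane is transverse to $\ker J_z$, and we use it to prescribe $\xi_z$. All regions allowed in Proposition 4 for $Af$ are then positive.

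We obtain a field $g$ with only regular zeros, at most $\beta_\pm$ of them of index $\pm1$. The difference $p=g-f$ is supported near $Z$ and satisfies
$$|p|\le3\delta,\qquad\|Dp\|\le\Lambda+3\varepsilon,\qquad\langle Dp\,u,u\rangle\ge-5\varepsilon|u|^2 .$$

Let $\psi$ be a fixed compactly supported cutoff with $\psi(0)=1$. Extend $p$ to $\mathbb R^n$ by
$$\tilde p\big(x+s\nu(x)\big)=\psi\big(s/\sqrt\delta\big)\,p(x).$$
Since $\Lambda$ does not depend on $\delta$, the derivative of $\tilde p$ differs from $\psi\,Dp\,\Pi_x$ by $O(\sqrt\delta)$. For small $\delta$ we get $\langle D\tilde p\,u,u\rangle\ge-6\varepsilon|u|^2$ everywhere.

By (H2), $D^2\gamma\ge cI$ on a fixed neighborhood of $Z$, for some $c>0$. We may assume that this neighborhood contains the support of $\tilde p$. Since $\gamma$ is convex everywhere,
$$q=\tilde p+\frac{6\varepsilon}{c}\nabla\gamma$$
is monotone on $\mathbb R^n$. Also $\sup_O|q|=O(\varepsilon+\delta)$.

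The gradient $\nabla\gamma$ is normal to $\partial K$, so $f_{q,0}=g$. This proves (ii) for $\rho=0$. As $\rho\to0$, we have $f_{q,\rho}\to g$ in $C^1$ on compact sets, which proves it for small $\rho$. $\square$

**Example 9.** Identify $\mathbb R^2$ with $\mathbb C$. For an even integer $k\ge2$ put
$$w(\zeta)=(\zeta-1)^k(\bar\zeta+1)^k,\qquad \phi(\zeta)=(|\zeta|^2-1)\,w(\zeta),$$
$$K=\{(\zeta,y)\in\mathbb C\times\mathbb R:y\ge|\zeta|^2/2\},\qquad F(\zeta,y)=(\phi(\zeta)-\zeta,\,1).$$
Condition (H2) holds with $\gamma=e^{|\zeta|^2/2-y}-1$. In the coordinate $\zeta$ on $\partial K$, the tangential part of $F$, viewed as a covector, is $\phi$. The solution set is therefore the circle $|\zeta|=1$.

This circle has index zero, since $w$ has winding number zero on $|\zeta|=1/2$ and on $|\zeta|=2$. By Hopf's theorem, arbitrarily small continuous perturbations of $F$ destroy every solution.

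At $\zeta=\pm i$, the quadratic form of the reduced Jacobian is a nonzero real multiple of $u_1u_2$, so it is positive on a diagonal. Cut the annulus $1/2<|\zeta|<2$ through $\pm i$, tangentially to these diagonals. This gives positive regions $\Omega_+\ni1$ and $\Omega_-\ni-1$, each with $b=2$.

The winding number of $w$ along $\partial\Omega_\pm$ is $\pm k$. The real factor $|\zeta|^2-1$ changes sign at the two boundary zeros. At each of them, the fields $\phi+th$ and $\phi-th$ make half-turns in opposite senses. Hence $d(\Omega_\pm)=\pm2k$ and $\beta_\pm\ge k-1$.

Thus every sufficiently small monotone and ball perturbation is solvable, and every regular one has at least $2k-2$ solutions. The same calculation gives $\alpha_\pm\ge k-1$ for $\mathrm{VIP}(\phi,\mathbb R^2)$.

**Remark 10.** Theorem 8 concerns the perturbations of [7, Theorem 6]. Under (H2), it replaces coercivity by a necessary and sufficient condition for the existence of nearby solutions, and it counts them. We have not used [7, Theorem 6], which needs an additional hypothesis in infinite dimensions. Indeed, $F(x)=(x_j/j)_j$ on $K=\ell^2$ satisfies its assumptions, but $F+q$ has no zero when $q$ is a small constant outside the range of $F$.

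## 4. Conclusions

Under (H1) for $C^1$-small perturbations, and under (H2) for monotone and ball perturbations, condition (2) characterizes stable solvability. Formula (3) gives the least number of solutions of a small regular perturbation. The only obstruction beyond the ordinary degree is that a one-dimensional passage in the solution set can carry only a bounded amount of index.

We have not treated points where the resolvent fails to be differentiable, perturbations of the constraint set alone, or an infinite-dimensional form of Theorem 8.
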